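# Minimal Regret in Fixed-Confidence ε-Best Arm Identification: The Exact Constant and the Optimal Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much cumulative regret is needed to identify an ε-best arm of a $K$-armed exponential-family bandit with error probability $\delta$. Let $L=\log(1/\delta)$. Jin, Yang and Tan proved an asymptotic lower bound $C(\boldsymbol\mu)L$ and gave an algorithm that attains a possibly larger constant $C^*(\boldsymbol\mu)$. We close this gap, which can be an arbitrarily large factor even for two Bernoulli arms. Our algorithm, `Plan+Certify`, has expected regret at most
$$C(\boldsymbol\mu)L+O\big(K\sqrt L+(KL)^{2/3}\big)$$
for all $K\ge2$ and $\delta\le 1/e$. The remainder is uniform over means in a compact interval and does not depend on the gaps. If only $T\gtrsim KL$ pulls are allowed, the remainder grows by $O(KL^2/T)$. In particular, any budget that is superlinear in $L$ suffices to attain $C(\boldsymbol\mu)$. For $K\ge3$ and small $\delta$, we prove that all three remainder terms are optimal in the worst case, up to a constant factor.

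## 1 Introduction

In a multi-armed bandit, a learner samples repeatedly from $K$ unknown reward distributions. It may be judged by the reward it loses while sampling, or by the arm it finally recommends. This work involves both criteria. The learner must stop and name an arm within $\varepsilon$ of the best with probability at least $1-\delta$, a task called ε-best arm identification (ε-BAI). Its cost is the regret accumulated before stopping.

Jin, Yang and Tan [10] introduced this problem and proved that the regret is asymptotically at least $C(\boldsymbol\mu)L$. Their main theorem states that `KLUCB+Greedy` has regret $(C^*(\boldsymbol\mu)+o(1))L$. This is optimal among policies that return the best arm with probability tending to one, and among all policies when rewards are Gaussian. In general, however, it can be cheaper to certify a suboptimal arm. They left two questions open: whether $C(\boldsymbol\mu)$ can be attained, and what the lower-order terms are at a finite confidence level.

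We address both questions in their model. Our contributions are the following.

1. In Section 4, we prove finite-confidence lower bounds. For $K\ge 3$, every policy exceeds the leading term by order $K\sqrt L+(KL)^{2/3}$ on some instance. A budget of $T$ pulls forces an excess of order $KL^2/T$.
2. In Section 5, we propose `Plan+Certify` and prove our main result, Theorem 5.1. The algorithm attains $C(\boldsymbol\mu)$, so it is asymptotically optimal among all $(\varepsilon,\delta)$-PAC policies. Its remainder matches our lower bounds jointly in $K$, $\delta$ and $T$, with no logarithmic loss. The remainder bound is new for Gaussian rewards as well.
3. For any $h(\delta)\to\infty$, the algorithm can attain $C(\boldsymbol\mu)$ with $O(h(\delta)L)$ pulls, whereas $O(L)$ pulls do not suffice. The analysis in [10] uses a horizon of order $L\log L$ to attain $C^*(\boldsymbol\mu)$.

## 2 Related Work

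**Best Arm Identification.** Median Elimination [7] solves ε-BAI with $O(KL/\varepsilon^2)$ pulls. Building on Chernoff [4], Garivier and Kaufmann found the asymptotic sample complexity of exact BAI [8] and developed likelihood-ratio tests for ε-BAI [9]. We use their pairwise statistic. Degenne and Koolen [5] treated problems with several correct answers and showed the value of committing to one of them. Jourdan and Degenne [11] showed for linear bandits that the empirically best arm need not be the easiest answer to certify. Finding a candidate first and verifying it separately is the approach of Karnin [13]. Recent work includes finite-confidence bounds for tracking algorithms [16] and optimal rates for single-answer problems in general models [6]. All these results count pulls rather than regret.

**Regret Minimization.** `MOSS` [1] has minimax optimal regret over a fixed horizon. We use it as a subroutine, together with the conversion from cumulative to simple regret of Bubeck et al. [3]. Yang et al. [18] found the minimal regret of exact BAI. Kanarios et al. [12] studied identification with positive arm costs. Wu et al. [17] allowed zero costs, for tasks with a single correct answer. The closest work is [10], whose asymptotic lower bound is the target of our algorithm.

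## 3 Problem Definition

There are $K\ge2$ arms with unknown means $\boldsymbol\mu\in I^K$, where the interval $I$ is specified in Section 4.1. At time $t$ the agent pulls an arm $A_t$ and observes an independent reward from it. A policy consists of a sampling rule, a stopping time $\tau$ and an output $i_{\rm out}$. The filtration $(\mathcal F_t)$ is generated by the history, and $\mathcal F_0$ contains any private randomness.

Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. Fix $\varepsilon>0$, and call arm $i$ *ε-best* if $\Delta_i\le\varepsilon$. Ties are allowed.

**Definition 3.1.** A policy is **$(\varepsilon,\delta)$-PAC** if, under every $\boldsymbol\mu\in I^K$, it stops almost surely and outputs an ε-best arm with probability at least $1-\delta$. Following [10], a family of such policies indexed by $\delta$ is **ε-PAC\*** if the probability of returning the best arm tends to one as $\delta\downarrow0$.

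Let $N_i$ be the number of pulls of arm $i$ up to time $\tau$. The goal is to minimize the expectation of the regret $R_{\boldsymbol\mu}(\tau)=\sum_i\Delta_iN_i$.

## 4 Lower Bounds

We first describe the reward model and put the constant $C(\boldsymbol\mu)$ in a form suited to our algorithm. We then bound the remainder from below, without and with a limit on the number of pulls.

### 4.1 One-Dimensional Exponential Family

Rewards have densities $\exp(\theta x-b(\theta))$, $\theta\in\mathbb R$, with respect to a common measure. The means $b'(\theta)$ form an open interval $I$. Write $\theta(x)$ and $V(x)>0$ for the natural parameter and the variance at mean $x$. As in [10], a bound $V\ge\sup_{x\in I}V(x)$ is known, so rewards are $V$-sub-Gaussian. The KL divergence satisfies
$$\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{V(z)}\,dz\ \ge\ \frac{(x-y)^2}{2V}.\tag{1}$$
Also as in [10], we evaluate performance on instances whose means lie in the open interval
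$$I_\varepsilon=\{x:[x-\varepsilon,x+\varepsilon]\subset I\}.$$

**Frequently Used Notations.** Throughout, $L=\log(1/\delta)\ge1$ and $d_i=\mathrm{kl}(\mu_i,\mu_*+\varepsilon)$. The letter $J$ denotes a compact interval in $I_\varepsilon$, which the algorithm does not know. The letter $c$ denotes a large constant that may change between occurrences. It depends only on the family, $V$, $\varepsilon$ and $J$, and never on $K$, $\delta$, $\boldsymbol\mu$ or the budget.

### 4.2 The Characteristic Constant

For $x,y\in I_\varepsilon$ and $p,q\ge0$, let
$$G(p,q;x,y)=\inf\big\{p\,\mathrm{kl}(x,z)+q\,\mathrm{kl}(y,z'):\ z,z'\in I,\ z'\ge z+\varepsilon\big\}.\tag{2}$$
Set $G=0$ if $x$ or $y$ is outside $I_\varepsilon$. This quantity measures the evidence that a rival with mean $y$ does not beat a candidate with mean $x$ by $\varepsilon$. It is nondecreasing, concave and homogeneous of degree one in $(p,q)$.

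**Definition 4.1.** A **plan** is a pair $(j,\boldsymbol n)\in[K]\times[0,\infty)^K$. It is a **certificate** for $\boldsymbol\mu$ if $G(n_j,n_a;\mu_j,\mu_a)\ge1$ for every $a\ne j$. For $\boldsymbol\mu\in I_\varepsilon^K$, define
$$C(\boldsymbol\mu)=\inf\Big\{\sum_i\Delta_in_i:\ (j,\boldsymbol n)\text{ is a certificate for }\boldsymbol\mu\Big\},\qquad C^*(\boldsymbol\mu)=\sum_i\frac{\Delta_i}{d_i}.$$

**Proposition 4.2.**

1. *If the best arm is unique, $C$ and $C^*$ are the constants of [10].*
2. *$C(\boldsymbol\mu)\le C^*(\boldsymbol\mu)$.*
3. *For Bernoulli rewards, $K=2$ and any $\varepsilon<1/2$, the ratio $C^*/C$ is unbounded.*

The proof is in Appendix D. We will use the following known bound.

**Theorem 4.3** ([10, Theorem 4.2]). *If $\boldsymbol\mu\in I_\varepsilon^K$ has a unique best arm, then every family of $(\varepsilon,\delta)$-PAC policies satisfies $\liminf_{\delta\downarrow0}\mathbb E[R_{\boldsymbol\mu}(\tau)]/L\ge C(\boldsymbol\mu)$.*

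### 4.3 Lower Bound on Regret

**Theorem 4.4.** *Let $J$ have length greater than $\varepsilon$. There are constants $c$ and $L_0$ such that, for all $K\ge3$ and $L\ge L_0$, every $(\varepsilon,\delta)$-PAC policy satisfies*
$$\sup_{\boldsymbol\mu\in J^K}\Big\{\mathbb E[R_{\boldsymbol\mu}(\tau)]-C^*(\boldsymbol\mu)L\Big\}\ \ge\ \frac{K\sqrt L+(KL)^{2/3}}{c}.$$

Since $C\le C^*$, the bound also holds with $C$ in place of $C^*$.

In the hard instances, about half of the arms are nearly tied at the top. Sampling them heavily is costly because the best one is hard to find. Sampling them lightly makes the other arms more expensive to rule out. The proof, in Appendix B, combines the averaging argument of Auer et al. [2] with a change of measure whose alternative depends on the observed history.

### 4.4 On the Sample Complexity

**Theorem 4.5.** *In the setting of Theorem 4.4, there is an instance $\boldsymbol\mu^0\in J^K$, not depending on $\delta$, with the following property. If $T\ge KL$ and an $(\varepsilon,\delta)$-PAC policy has $\mathbb E_{\boldsymbol\mu^0}[\tau]\le T$, then*
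$$\mathbb E[R_{\boldsymbol\mu^0}(\tau)]\ \ge\ C^*(\boldsymbol\mu^0)L+\frac{KL^2}{cT}-cK.$$

**Discussion.** This is a quantitative counterpart of the impossibility results in [10, 18]. Taking $T=O(L)$ shows that a linear number of pulls cannot give the optimal constant on every instance. For fixed $K\ge3$, `KLUCB+Greedy` stops within $O(L\log L)$ pulls. Its remainder at $\boldsymbol\mu^0$ is therefore $\Omega(L/\log L)$, even for Gaussian rewards.

## 5 The Proposed Algorithm: `Plan+Certify`

We explain the design informally, then state the algorithm and its guarantees.

### 5.1 High Level Overview

Given a certificate $(j,\boldsymbol n)$, about $n_iL$ pulls of each arm $i$ suffice to verify that $j$ is ε-best. The difficulty is to learn a nearly optimal certificate at little regret. The algorithm has one parameter, an integer $B\ge\sqrt L$. We put $\gamma=L/B^2\le1$.

**A default plan.** A run of `MOSS` for $KB^2$ rounds costs regret $O(KB)$ and yields a *leader* whose expected gap is $O(1/B)$. Sampling the leader heavily and certifying it costs about $C^*(\boldsymbol\mu)L$.

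**Searching for a cheaper answer.** Good certificates put large weights on arms with small gaps, so small errors in those gaps matter. A pilot stage therefore samples arm $i$ about $B/(\Delta_i+1/B)$ times, at regret $O(B)$ per arm. We then minimize the estimated cost plus a quadratic penalty that covers the estimation error.

**Why is the penalty affordable?** The main part of its expectation is a multiple of $\gamma\sum_i\Delta_in_i^2$, which can be large at an optimal certificate. However, if we replace each rival's weight by $n_a'=n_a/(1+hn_a)$, then
$$\Delta_an_a'+h\Delta_an_a'^2\le\Delta_an_a .$$
This replacement loses only $O(h)$ of the evidence. With $h$ of order $\gamma$, the regret saved by shrinking pays for the penalty.

**Dependence on $K$.** We will show that $C(\boldsymbol\mu)<C^*(\boldsymbol\mu)$ is possible only if $\sum_i\Delta_i$ is bounded independently of $K$. This keeps the estimation errors from accumulating over arms. It also makes planning unnecessary when $K>\sqrt L$.

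### 5.2 The Proposed Algorithm

Let
$$L_t=\log(4t^2/\delta),\qquad\beta_t=L_t+2\log(1+L_t),\qquad M=(4+32V/\varepsilon^2)KB^2 .$$

---

**Algorithm 1** `Plan+Certify`

**Input:** $K$, $\varepsilon$, $\delta$, $V$ and an integer $B\ge\sqrt L$. Every step that pulls arms uses fresh samples.

1. **Leader.** Run `MOSS` for $KB^2$ rounds, and let $\ell$ be the arm it played in a uniformly random round. The *default plan* is
$$j=\ell,\qquad n_\ell=\min\{K,\sqrt L\}/\gamma,\qquad n_a=1\quad(a\ne\ell).$$
If $K>\sqrt L$, go to Step 4.

2. **Pilot.** Pull $\ell$ another $B^2$ times, and let $r$ be the average reward. Then, for each arm $i$:
   - Pull $i$ until its rewards satisfy $\sum_s(r-X_{i,s})\ge B$, or until it has been pulled $B^2$ times. Let $m_i$ be the number of these pulls.
   - Pull $i$ another $m_i$ times, and let $x_i$ be the average of this second batch.
   - Set $w_i=B/m_i$ and $\widehat\Delta_i=(r-x_i)_+$.

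3. **Planning.** If $\boldsymbol x\in I_\varepsilon^K$, compute, with $\min\emptyset=\infty$,
$$\widehat P=\min\Big\{\sum_i\big(\widehat\Delta_in_i+\gamma w_in_i^2\big):\ (j,\boldsymbol n)\text{ is a certificate for }\boldsymbol x,\ \max_in_i\le1/\gamma\Big\},$$
$$\widehat C=\sum_i\frac{\widehat\Delta_i}{\mathrm{kl}(x_i,\max_kx_k+\varepsilon)}.$$
If $\widehat P<\widehat C$, replace the default plan by a minimizer, called the *optimized plan*.

4. **Certification.** Mark every $a\ne j$ as active. In round $t=1,2,\dots$:
   - For $i=j$ and each active $i$, bring the number of samples in this step up to $\lceil n_it\rceil$. Let $\bar X_i$ be their average.
   - Deactivate each $a$ for which $t\,G(n_j,n_a;\bar X_j,\bar X_a)\ge\beta_t$.
   - If no arm is active, **return** $j$.

5. **Fallback.** If Step 4 is about to exceed $M$ pulls, abort it. Run Median Elimination with parameters $(\varepsilon,\delta/2)$ and **return** its output.

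---

For each $j$, Step 3 minimizes a strictly convex function over a compact convex set. These $K$ programs are solved only once.

**Comparison with `KLUCB+Greedy` [10].** That algorithm steers its candidate toward the best arm, and no ε-PAC\* family can beat $C^*(\boldsymbol\mu)$ [10, Theorem 4.5]. Algorithm 1 may deliberately certify a suboptimal arm. It also pools the evidence from the candidate and its rival in one statistic, rather than comparing two separate confidence bounds.

### 5.3 Main Results

Appendix C proves the following theorem.

**Theorem 5.1.** *For every $K\ge2$, $\delta\le1/e$ and integer $B\ge\sqrt L$, `Plan+Certify` is $(\varepsilon,\delta)$-PAC. It always stops within $\bar cKB^2$ pulls, where $\bar c$ is a universal constant times $1+V/\varepsilon^2$. For every compact interval $J\subset I_\varepsilon$ and every $\boldsymbol\mu\in J^K$,*
$$\mathbb E[R_{\boldsymbol\mu}(\tau)]\ \le\ C(\boldsymbol\mu)L+c\Big(KB+\frac{L^2}{B^2}\Big).\tag{3}$$
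*If Steps 2 and 3 are omitted, the same statements hold with $C^*(\boldsymbol\mu)$ in place of $C(\boldsymbol\mu)$, and the resulting family is ε-PAC\*.*

**Corollary 5.2** (Exact constant). *Let $h(\delta)\ge1$ tend to infinity as $\delta\downarrow0$, and take $B=\lceil(L\min\{h(\delta),L^{1/3}\})^{1/2}\rceil$. Then $\tau\le4\bar cKh(\delta)L$, and for every $\boldsymbol\mu\in I_\varepsilon^K$ with a unique best arm,*
$$\lim_{\delta\downarrow0}\frac{\mathbb E[R_{\boldsymbol\mu}(\tau)]}{\log(1/\delta)}=C(\boldsymbol\mu).$$

*Proof.* Apply (3) with $J=[\min_i\mu_i,\mu_*]$. The remainder is $o(L)$. Theorem 4.3 gives the reverse inequality. ∎

**Corollary 5.3** (Optimal remainder). *Let $J$ have length greater than $\varepsilon$, and let $K\ge3$, $L\ge L_0$ and $4\bar cKL\le T\le\infty$. Let $\Pi_T$ be the set of $(\varepsilon,\delta)$-PAC policies with $\mathbb E_{\boldsymbol\mu}[\tau]\le T$ on $J^K$. Then, up to factors that do not depend on $K$, $\delta$ or $T$,*
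$$\inf_{\pi\in\Pi_T}\ \sup_{\boldsymbol\mu\in J^K}\Big\{\mathbb E[R_{\boldsymbol\mu}(\tau)]-C(\boldsymbol\mu)L\Big\}\ \asymp\ K\sqrt L+(KL)^{2/3}+\frac{KL^2}{T}.$$
*The upper bound holds for every $J$, $K\ge2$ and $L\ge1$.*

*Proof.* For the upper bound, use Theorem 5.1 with
$$B=\Big\lceil\min\Big\{\tfrac12\sqrt{T/(\bar cK)},\ \max\big\{\sqrt L,(L^2/K)^{1/3}\big\}\Big\}\Big\rceil .$$
For the lower bound, combine Theorems 4.4 and 4.5 with $C\le C^*$. Theorem 4.4 shows that the supremum is at least $K/c$, which absorbs the term $-cK$ in Theorem 4.5. ∎

## 6 Conclusion and Future Work

We have shown that $C(\boldsymbol\mu)$ is the exact asymptotic regret constant of ε-BAI. For $K\ge3$, we have also determined the order of the worst-case remainder, including the price of a sample budget.

Several questions remain. The constant $c$ in (3) is not evaluated, and the algorithm discards samples between steps, so a practical version would need further work. Our lower bounds on the remainder do not cover $K=2$, and they leave room for a smaller remainder at an individual instance.

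## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[3] S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.

[4] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

[5] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[6] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[7] E. Even-Dar, S. Mannor, and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.

[8] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

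[9] A. Garivier and E. Kaufmann. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. *Sequential Analysis*, 40(1), 2021.

[10] T. Jin, J. Yang, and V. Y. F. Tan. On minimizing regret in fixed-confidence ε-best arm identification. *NeurIPS*, 2026.

[11] M. Jourdan and R. Degenne. Choosing answers in ε-best-answer identification for linear bandits. *ICML*, 2022.

[12] K. Kanarios, Q. Zhang, and L. Ying. Cost aware best arm identification. *Reinforcement Learning Journal*, 4, 2024.

[13] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[14] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17(1), 2016.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] R. Poiani, M. Bernasconi, and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

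[17] D. Wu, C. Shi, R. Zhou, and C. Shen. Cost-aware optimal pairwise pure exploration. *AISTATS*, 2025.

[18] J. Yang, V. Y. F. Tan, and T. Jin. Best arm identification with minimal regret. *JMLR*, 27(86), 2026.

---

## A Useful Inequalities and Equalities

### A.1 Known Results

**(F1) `MOSS`** [15, Theorem 9.1, rescaled]. For $V$-sub-Gaussian rewards, the expected regret over $n$ rounds is at most $39\sqrt{VKn}+\sum_i\Delta_i$.

**(F2) Median Elimination** [7]. For $V$-sub-Gaussian rewards, it is $(\varepsilon,\delta/2)$-PAC and uses at most a universal constant times $(1+V/\varepsilon^2)KL$ pulls. The original statement is for bounded rewards, but its proof uses boundedness only through Hoeffding's inequality.

**(F3) Concentration.** Let $X_1,X_2,\dots$ be i.i.d. rewards with mean $\mu$. For $n,z>0$ and either sign,
$$\mathbb P\Big(\max_{k\le n}\ \pm\sum_{s\le k}(X_s-\mu)\ge z\Big)\le\exp\Big(-\frac{z^2}{2Vn}\Big).$$
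If $\bar X$ is the average of $n$ rewards, Chernoff's bound gives
$$\mathbb P\big(\bar X\in I,\ \bar X>\mu,\ n\,\mathrm{kl}(\bar X,\mu)\ge z\big)\le e^{-z},$$
and the same holds with $\bar X<\mu$.

**(F4) Change of measure** [14, Lemma 1 and its proof]. For an almost surely finite stopping time $\sigma$, the KL divergence between $\mathbb P_{\boldsymbol\mu}$ and $\mathbb P_{\boldsymbol\lambda}$ on $\mathcal F_\sigma$ equals $\sum_i\mathbb E_{\boldsymbol\mu}[N_i(\sigma)]\,\mathrm{kl}(\mu_i,\lambda_i)$. For any $F\in\mathcal F_\sigma$, it is at least $\mathbb P_{\boldsymbol\mu}(F)\log(1/\mathbb P_{\boldsymbol\lambda}(F))-\log2$.

### A.2 Properties of Certificates

Let $x,y\in I_\varepsilon$ and $D=x+\varepsilon-y$. If $D\le0$, then $G=0$. Suppose $D>0$. In (2), project $z$ onto $[y-\varepsilon,x]$ and then set $z'=z+\varepsilon$. This increases neither divergence, so
$$G(p,q;x,y)=\min_{u\in[0,1]}\big\{p\,\mathrm{kl}(x,x-(1-u)D)+q\,\mathrm{kl}(y,y+uD)\big\}\ \ge\ \frac{\min\{p,q\}D^2}{4V},\tag{4}$$
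where the inequality follows from (1).

Fix $\eta_0\in(0,1]$ such that $J'=J+[-\eta_0,\eta_0]\subset I_\varepsilon$, and let $J''=J'+[-\varepsilon,\varepsilon]$. For $x,y\in J'$, all means in (4) lie in the compact set $J''\subset I$. By (1),
$$\mathrm{kl}(x,y)=(y-x)^2\kappa(x,y),\qquad\kappa(x,y)=\int_0^1\frac{s\,ds}{V(x+s(y-x))}.$$
The function $V(\cdot)$ is smooth and positive. Hence on $J''\times J''$ we have $1/c\le\kappa\le c$, and both $\log\kappa$ and $\mathrm{kl}$ are $c$-Lipschitz.

**Lemma A.1** (Stability). *Let $x,y\in J'$ with $D=x+\varepsilon-y\ge D_0>0$. The following hold with constants that may also depend on $D_0$ and $p_0$.*

*(a) If $x',y'\in J'$ are within $\eta$ of $x,y$ respectively, then $G(p,q;x',y')\ge(1-c\eta)\,G(p,q;x,y)$ for all $p,q\ge0$.*

*(b) If $p\le p_0$, $G(p,q;x,y)\ge1$ and $h>0$, then $G\big(p,\frac q{1+hq};x,y\big)\ge1-ch$.*

*Proof.* (a) Taking $c\ge4/D_0$, we may assume $\eta\le D_0/4$. For fixed $u$, the objective in (4) is
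$$D^2\big[p(1-u)^2\kappa(x,x-(1-u)D)+qu^2\kappa(y,y+uD)\big].$$
Passing to $(x',y')$ multiplies $D^2$ and each value of $\kappa$ by at least $e^{-c\eta}$.

(b) Let $f(u)=p\,\mathrm{kl}(x,x-(1-u)D)$ and $k(u)=D^2\kappa(y,y+uD)$. Then $f$ and $\log k$ are $c$-Lipschitz, and $k\ge1/c$. Given $u\in[0,1]$, set $u'=u/(1+hq)$ and $s=u-u'$. Direct calculation gives
$$\frac{q}{1+hq}\,u^2=qu'^2+\frac{s^2}h .$$
By hypothesis, $f(u')+qu'^2k(u')\ge1$. Therefore
$$f(u)+\frac{qu^2k(u)}{1+hq}\ \ge\ f(u')-cs+e^{-cs}qu'^2k(u')+\frac{s^2}{ch}\ \ge\ 1-2cs+\frac{s^2}{ch}\ \ge\ 1-c^3h.\qquad∎$$

**Lemma A.2** (Cheap certificates). *Let $\boldsymbol y\in(J')^K$, $y_*=\max_iy_i$ and $\tilde d_i=\mathrm{kl}(y_i,y_*+\varepsilon)$. Let $0\le\omega_i\le|J|+2$. Suppose that a certificate $(j,\boldsymbol n)$ for $\boldsymbol y$ satisfies $\sum_i\omega_in_i<\sum_i\omega_i/\tilde d_i$. Then, for a constant $c_1$,*
$$n_j\le c_1,\qquad\min_in_i\ge\frac1{c_1},\qquad\min_{a\ne j}(y_j+\varepsilon-y_a)\ge\frac1{c_1},\qquad\sum_i\frac{\omega_i}{\tilde d_i}\le c_1 .$$

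*Proof.* We have $1/c\le\tilde d_i\le c$. For $a\ne j$, put $D_a=y_j+\varepsilon-y_a$, which is positive because $G\ge1$.

Taking $u=1$ in (4) gives $1\le n_a\,\mathrm{kl}(y_a,y_j+\varepsilon)\le n_a\tilde d_a$ for all $a\ne j$. The hypothesis then forces $n_j<1/\tilde d_j\le c$.

Taking $u=0$ gives $1\le cn_jD_a^2$. Hence $n_j\ge1/c$ and $D_a\ge1/c$.

Finally, take $u=1-s/D_a$ with $0<s\le\min\{D_a,\varepsilon/2\}$. By monotonicity and (1),
$$1\le cs^2+n_a\,\mathrm{kl}(y_a,y_*+\varepsilon-s)\le cs^2+n_a\Big(\tilde d_a-\frac{s\varepsilon}{2V}\Big).$$
Thus $n_a\tilde d_a-1\ge s/c-cs^2$. A sufficiently small constant $s$ gives $n_a\ge1/\tilde d_a+1/c$. Substituting into the hypothesis yields $\sum_{a\ne j}\omega_a/c\le\omega_j/\tilde d_j\le c$, which proves the last claim. ∎

Taking $\boldsymbol y=\boldsymbol\mu\in J^K$ and $\omega_i=\Delta_i$, we obtain
$$C(\boldsymbol\mu)<C^*(\boldsymbol\mu)\ \Longrightarrow\ C^*(\boldsymbol\mu)\le c_1.\tag{5}$$
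In particular, $C^*(\boldsymbol\mu)\le C(\boldsymbol\mu)+c_1$ on $J^K$.

## B Proofs of the Lower Bounds

Let $v=\min J$, and fix $u$ with $v+\varepsilon<u<\max J$. Let $H=\{1,\dots,\lceil K/2\rceil\}$, so that $|H|\ge2$. Call the other arms *low*; there are at least $K/3$ of them.

The instance $\boldsymbol\mu^0$ has mean $u$ on $H$ and mean $v$ on the low arms. For $i\in H$, the instance $\boldsymbol\mu^i$ raises arm $i$ to $u+\Delta$, where
$$0<\Delta\le\Delta_0:=\min\{\varepsilon/2,\ \max J-u\}.$$
Write $\mathbb P_i$ and $\mathbb E_i$ for the corresponding laws and expectations, and let $N_H=\sum_{i\in H}N_i$. In all these instances, the event $\mathcal O=\{i_{\rm out}\in H\}$ has probability at least $1-\delta$.

The excess regret of an instance is
$$\mathcal X(\boldsymbol\mu):=\mathbb E[R_{\boldsymbol\mu}(\tau)]-C^*(\boldsymbol\mu)L=\sum_{a:\Delta_a>0}\frac{\Delta_a}{d_a}\big(d_a\mathbb E[N_a]-L\big).\tag{6}$$
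Raising a suboptimal arm $a$ just above $\mu_*+\varepsilon$ makes it the only ε-best arm. So (F4) gives
$$d_a\mathbb E[N_a]-L\ \ge\ -L\,\mathbb P(i_{\rm out}=a)-\log2.$$
This has two consequences:

- The low arms contribute at least $-cK$ to (6), since $\delta L\le1$.
- Under $\boldsymbol\mu^i$, the arms of $H$ contribute at least $-c\Delta L-cK$.

The next lemma, proved in Appendix B.3, sharpens the bound for low arms.

**Lemma B.1.** *There are constants $c$ and $L_0$ such that, for $L\ge L_0$, every $(\varepsilon,\delta)$-PAC policy and every low arm $a$ satisfy the following.*

*(a) If $i\in H$ and $\mathbb P_i(i_{\rm out}\ne i)\ge1/8$, then $d_a\mathbb E_i[N_a]-L\ge\Delta L/c-c$.*

*(b) If $T_1\ge L$ is an integer and $\mathbb P_0(N_H\le T_1)\ge1/2$, then $d_a\mathbb E_0[N_a]-L\ge L^2/(cT_1)-c$.*

Here $d_a$ is computed in the instance concerned. For low arms, $1/c\le\Delta_a/d_a\le c$.

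### B.1 Proof of Theorem 4.4

Set
$$T_1=\big\lceil A\max\{KL,K^{1/3}L^{4/3}\}\big\rceil,\qquad\Delta=\alpha\sqrt{K/T_1},\qquad\Phi=\max\{K\sqrt L,(KL)^{2/3}\}.$$
We choose the constants in this order: first $\alpha\le\Delta_0$ small, then $A\ge1$ large, then $L_0$ large.

Let $\sigma$ be the earlier of $\tau$ and the time just before the $(T_1+1)$-th pull from $H$. The event $F=\{N_H\le T_1\}=\{\sigma=\tau\}$ belongs to $\mathcal F_\sigma$. By (F4), the divergence between $\mathbb P_0$ and $\mathbb P_i$ on $\mathcal F_\sigma$, averaged over $i\in H$, is at most $c\Delta^2T_1/|H|\le c\alpha^2$. For small $\alpha$, Pinsker's and Jensen's inequalities give
$$\frac1{|H|}\sum_{i\in H}\mathrm{TV}\big(\mathbb P_0|_{\mathcal F_\sigma},\mathbb P_i|_{\mathcal F_\sigma}\big)\le\frac18.\tag{7}$$

**Case 1: $\mathbb P_0(F)\le1/2$.** Let $W_i=(N_H(\sigma)-N_i(\sigma))/T_1\in[0,1]$. On $F^c$, the average of $W_i$ over $H$ equals $1-1/|H|\ge1/2$. Thus $\mathbb E_0[W_i]$ averages at least $1/4$, and by (7) some $i$ has $\mathbb E_i[W_i]\ge1/8$. For large $A$, (6) gives
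$$\mathcal X(\boldsymbol\mu^i)\ge\frac{\Delta T_1}8-cK\Delta L-cK\ge\frac{\Delta T_1}{16}-cK\ge\frac{\alpha\Phi}{16}-cK .$$

**Case 2: $\mathbb P_0(F)>1/2$ and $K\le\sqrt L$.** Here $\Phi=(KL)^{2/3}$ and $T_1\le2AK^{1/3}L^{4/3}$. Summing Lemma B.1(b) over the low arms gives $\mathcal X(\boldsymbol\mu^0)\ge\Phi/c-cK$.

**Case 3: $\mathbb P_0(F)>1/2$ and $K>\sqrt L$.** Here $\Phi=K\sqrt L$ and $\Delta\ge1/(c\sqrt L)$. The average of $\mathbb P_0(F\cap\{i_{\rm out}\ne i\})$ over $H$ is at least $1/4$. By (7), some $i$ has $\mathbb P_i(i_{\rm out}\ne i)\ge1/8$. Lemma B.1(a) gives
$$\mathcal X(\boldsymbol\mu^i)\ge K\Delta L/c-c\Delta L-cK.$$
Since $K>\sqrt{L_0}$, the second term is at most half of the first for large $L_0$. Hence $\mathcal X(\boldsymbol\mu^i)\ge\Phi/c-cK$.

In each case, the term $cK$ is absorbed for large $L_0$, because $\Phi\ge K\sqrt{L_0}$. ∎

### B.2 Proof of Theorem 4.5

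Take $T_1=\lceil2T\rceil$. Markov's inequality gives $\mathbb P_0(N_H\le T_1)\ge1/2$. Now apply Lemma B.1(b) to every low arm in (6). ∎

### B.3 Proof of the Supporting Lemma

*Proof of Lemma B.1.* Let $\boldsymbol\mu$ be the instance concerned, with law $\mathbb P$. We may assume $d_a\mathbb E[N_a]\le2L$, as both claims are immediate otherwise.

Fix $\iota\in(0,\eta_0]$ and put $y=\mu_*+\varepsilon+\iota$. Let $\boldsymbol\lambda$ be $\boldsymbol\mu$ with arm $a$ moved to $y$. Define an event $F$ and a second alternative $\boldsymbol\lambda'$ as follows.

- In (a), let $F=\{i_{\rm out}\ne i\}$ and $\rho=\Delta$. The instance $\boldsymbol\lambda'$ moves arm $a$ to $y-\rho$.
- In (b), let $F=\{N_H\le T_1\}$, with $\rho\in(0,\varepsilon/2]$ chosen below. The instance $\boldsymbol\lambda'$ moves arm $a$ to $y-\rho$ and every arm of $H$ to $u-\rho$.

In both cases $\mathbb P(F)\ge1/8$. The PAC property gives $\mathbb P_{\boldsymbol\lambda}(\mathcal O)\le\delta$ and $\mathbb P_{\boldsymbol\lambda'}(\mathcal O\cap F)\le\delta$.

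**The likelihood ratios.** Let $\Lambda$ and $\Lambda'$ be the log-likelihood ratios of $\mathbb P$ against the two alternatives on $\mathcal F_\tau$. Let $S_a$ and $S_H$ be the sums of the centered rewards from arm $a$ and from $H$. Then
$$\Lambda=N_a\,\mathrm{kl}(v,y)+(\theta(v)-\theta(y))S_a,\qquad\Lambda'=N_a\,\mathrm{kl}(v,y-\rho)+(\theta(v)-\theta(y-\rho))S_a+\Lambda_H .$$
Here $\Lambda_H=0$ in (a), and $\Lambda_H=N_H\,\mathrm{kl}(u,u-\rho)+(\theta(u)-\theta(u-\rho))S_H$ in (b).

Wald's identities give $\mathbb E[S_a]=0$ and $\mathbb E[S_a^2]\le V\,\mathbb E[N_a]\le cL$. In (b), $S_H$ agrees on $F$ with the same sum truncated after $T_1$ terms. Therefore
$$\mathbb E\big[|\Lambda_H|\mathbb 1_F\big]\le c\rho^2T_1+c\rho\sqrt{T_1}\le c(1+\rho^2T_1).\tag{8}$$

**Switching between the alternatives.** The variable $Z=\Lambda\mathbb 1_{F^c}+\Lambda'\mathbb 1_F$ is integrable. It satisfies $\mathbb E[e^{-Z}]\le2$ and $\mathbb E[e^{-Z}\mathbb 1_{\mathcal O}]\le2\delta$. Hence $\mathbb E[\exp(L\mathbb 1_{\mathcal O}-Z)]\le4$, and Jensen's inequality yields
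$$\mathbb E[Z]\ge(1-\delta)L-\log4\ge L-2 .$$
We have $\Lambda=Z+(\Lambda-\Lambda')\mathbb 1_F$, and (1) gives $\mathrm{kl}(v,y)-\mathrm{kl}(v,y-\rho)\ge\rho\varepsilon/V$. It follows that
$$\mathrm{kl}(v,y)\,\mathbb E[N_a]=\mathbb E[\Lambda]\ \ge\ L-2+\frac{\rho\varepsilon}V\,\mathbb E[N_a\mathbb 1_F]-c\rho\sqrt L-\mathbb E[\Lambda_H\mathbb 1_F].\tag{9}$$

**Bounding $\mathbb E[N_a\mathbb 1_F]$.** Let $n=L/(4\,\mathrm{kl}(v,y))$. If $N_a\le n$ and $\Lambda>L/2$, then $|S_a|\ge L/c$. By (F3),
$$\mathbb P(N_a\le n)\le\mathbb P(\mathcal O^c)+\mathbb P(\mathcal O,\Lambda\le L/2)+\mathbb P(N_a\le n,\Lambda>L/2)\le\delta+\sqrt\delta+2e^{-L/c}.$$
This is at most $1/16$ for large $L_0$. Hence $\mathbb E[N_a\mathbb 1_F]\ge n/16\ge L/c$.

For large $L_0$, the resulting gain in (9) absorbs $c\rho\sqrt L$. All constants are uniform in $\iota$, so we may let $\iota\downarrow0$. This proves (a). In (b), (8) and (9) give
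$$d_a\mathbb E[N_a]-L\ge\rho L/c-c\rho^2T_1-c.$$
Choose $\rho=L/(c'T_1)$ with a sufficiently large constant $c'$. Then $\rho\le\varepsilon/2$ because $T_1\ge L$, and (b) follows. ∎

## C Proof of Correctness, Regret Bound and Sample Complexity of `Plan+Certify`

### C.1 Proof of the Regret Bound

Fix $\boldsymbol\mu\in J^K$, and abbreviate $C=C(\boldsymbol\mu)$ and $C^*=C^*(\boldsymbol\mu)$. Let $\Psi=KB+L^2/B^2$. Since $B\ge\sqrt L$ and $\gamma=L/B^2$,
$$\max\Big\{K\sqrt L,\ \ L\gamma,\ \ \frac{KL}{\gamma B},\ \ L\sqrt{K/B}\Big\}\le\Psi.\tag{10}$$
The last entry is the geometric mean of the two terms of $\Psi$.

By (F1), Step 1 has expected regret at most $cKB$. Dividing by its length gives
$$\mathbb E[\Delta_\ell]\le c/B.\tag{11}$$

When the pilot is run, we have $K\le\sqrt L\le B$. In that case, write
$$\zeta=|r-\mu_*|,\qquad\eta_i=|x_i-\mu_i|,\qquad\eta=\max_i\eta_i .$$
We need two lemmas, which are proved in Appendix C.4.

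**Lemma C.1** (Pilot). *Step 2 has expected regret at most $cKB$. Moreover, $\mathbb E[\zeta]\le c/B$, and for every arm $i$,*
$$\mathbb E[w_i]\le2\Delta_i+\frac cB,\qquad\mathbb E\Big[\frac{\eta_i^2}{w_i}\Big]\le\frac VB,\qquad\mathbb E[\eta_i^2]\le\frac cB\Big(\Delta_i+\frac1B\Big),\qquad\mathbb E[\eta_i^4]\le\frac c{B^2}.$$

For a plan $(j,\boldsymbol n)$ and $a\ne j$, let $g_a=G(n_j,n_a;\mu_j,\mu_a)$. Let $t_a$ be the round in which $a$ would be deactivated if Step 4 were never aborted.

**Lemma C.2** (Certification time). *Fix a plan with $n_j,n_a\ge n_0>0$ and $\mu_j+\varepsilon-\mu_a\ge D_0>0$. Then $\xi_a=(t_a-L/g_a)_+$ satisfies $\mathbb E[\xi_a^2]\le cL$, where $c$ may also depend on $n_0$ and $D_0$.*

When this lemma applies to every rival, $\xi=\max_a\xi_a$ satisfies $\mathbb E[\xi^2]\le cKL$.

**The good event.** Let $\mathcal G$ be the event that $\Delta_\ell\le\varepsilon/2$ and, if the pilot is run, that $\zeta\le1$ and $\eta\le\bar\eta$. Here $\bar\eta\le\eta_0$ is a small constant. The conditions imposed on it below involve only the constants of Lemmas A.1 and A.2.

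By Markov's inequality, (11) and Lemma C.1, we have $\mathbb P(\mathcal G^c)\le c/B$. For the condition on $\eta$, this uses $\sum_i\mathbb E[\eta_i^4]\le cK/B^2\le c/B$. Steps 4 and 5 make at most $cKB^2$ pulls, so their regret on $\mathcal G^c$ contributes at most $cKB$ in expectation.

We now work on $\mathcal G$. Write $\mathbb E'$ and $\mathbb P'$ for conditioning on Steps 1–3.

**Bounding the regret of the default plan.** We have $n_\ell\ge1$ and $\mu_\ell+\varepsilon-\mu_a\ge\varepsilon/2$. So Lemma C.2 applies, and (4) gives $g_a\ge\varepsilon^2/(16V)$. By (1), (4) and the Lipschitz property of $\mathrm{kl}$,
$$g_a\ge\inf_{s\ge0}\Big\{\frac{n_\ell s^2}{2V}+d_a-c(\Delta_\ell+s)\Big\}\ge d_a-c\Big(\Delta_\ell+\frac1{n_\ell}\Big).$$
Both $g_a$ and $d_a$ are at least $1/c$, so $1/g_a\le1/d_a+c(\Delta_\ell+1/n_\ell)$. Also, $KL/n_\ell\le L\gamma+K\sqrt L\le\Psi$. The conditional expected regret of Step 4 is thus at most
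$$M\Delta_\ell+\sum_{a\ne\ell}\Delta_a\mathbb E'[t_a]\ \le\ C^*L+c\Psi+cKB^2\Delta_\ell.\tag{12}$$

If never aborted, Step 4 would make at most $\sum_at_a+n_\ell\max_at_a+1$ pulls. Since $KL$ and $n_\ell L$ are at most $KB^2$, this number is at most
$$M-KB^2+\sum_a\xi_a+n_\ell\,\xi .$$
Using $\min\{K,\sqrt L\}\le K^{1/2}L^{1/4}$, the root mean square of $\sum_a\xi_a+n_\ell\xi$ is at most
$$cK\sqrt L+cn_\ell\sqrt{KL}\le cKB^2L^{-1/4}.$$
Markov's inequality for the square gives
$$\mathbb P'(\text{Step 4 is aborted})\le c/\sqrt L.\tag{13}$$

**Bounding the regret of the optimized plan.** Whenever the pilot is run, define
$$Y=\frac{K\zeta}\gamma+\frac1{4\gamma}\sum_i\frac{\eta_i^2}{w_i}.$$
We have $|\widehat\Delta_i-\Delta_i|\le\zeta+\eta_i$ and $\eta_in_i\le\gamma w_in_i^2+\eta_i^2/(4\gamma w_i)$. Therefore
$$\Big|\sum_i(\widehat\Delta_i-\Delta_i)n_i\Big|\le\gamma\sum_iw_in_i^2+Y\qquad\text{for all }\boldsymbol n\in[0,1/\gamma]^K.\tag{14}$$
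Lemma C.1 and (10) give
$$\mathbb E[Y]\le\frac{cK}{\gamma B}\le\frac{c\Psi}L,\qquad\mathbb E[\eta]\le\Big(\sum_i\mathbb E[\eta_i^2]\Big)^{1/2}\le c\sqrt{K/B}\le\frac{c\Psi}L.\tag{15}$$

Suppose the optimized plan $(j,\boldsymbol n)$ is used. Then $\sum_i\widehat\Delta_in_i\le\widehat P<\widehat C$. On $\mathcal G$, Lemma A.2 applies with $\boldsymbol y=\boldsymbol x$ and $\omega_i=\widehat\Delta_i$, and it gives
$$\widehat P<\widehat C\le c_1,\qquad n_i\ge1/c_1,\qquad x_j+\varepsilon-x_a\ge1/c_1.\tag{16}$$
For small $\bar\eta$, we get $\mu_j+\varepsilon-\mu_a\ge1/(2c_1)$, and Lemma A.1(a) gives $g_a\ge1-c\eta\ge1/2$. By Lemma C.2,
$$\mathbb E'[\max_at_a]\le L+cL\eta+c\sqrt{KL}\le cL .$$
By (14), $\sum_i\Delta_in_i\le\widehat P+Y$. Each arm $i$ is pulled at most $1+n_i\max_at_a$ times. The conditional expected regret of Step 4 is thus at most
$$cK+(\widehat P+Y)\,\mathbb E'[\max_at_a]\ \le\ \widehat PL+c(\Psi+L\eta+LY).\tag{17}$$

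If never aborted, Step 4 would make at most $K+(K/\gamma)(2L+\xi)\le KB^2(3+\xi/L)$ pulls. An abort therefore requires $\xi>L$, which has conditional probability at most $cK/L\le c/\sqrt L$. So (13) holds for this plan too.

**Combining the two plans.** By (F2) and (13), Step 5 contributes at most $cK\sqrt L$ on $\mathcal G$. Let $U=\widehat P$ if the optimized plan is used, and $U=C^*$ otherwise. Adding the regret of all steps and using (11), (12), (15) and (17), we obtain
$$\mathbb E[R_{\boldsymbol\mu}(\tau)]\le L\,\mathbb E[U\mathbb 1_{\mathcal G}]+c\Psi.$$
If Steps 2 and 3 are omitted, then $U=C^*$, which proves the bound for that variant. For the full algorithm, it remains to show that
$$\mathbb E[U\mathbb 1_{\mathcal G}]\le C+c\Psi/L.\tag{18}$$

**Reducing to the case where planning matters.** If $K>\sqrt L$, then $U=C^*\le C+c_1$ and $\Psi\ge L$, so (18) holds. If $C^*>c_1$, then $C=C^*$ by (5), and $U\le C^*$ on $\mathcal G$ by (16). So (18) holds again.

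Assume now that $K\le\sqrt L$ and $C^*\le c_1$. Then $\sum_i\Delta_i\le c$. On $\mathcal G$,
$$|\widehat C-C^*|\le c\sum_i(\zeta+\eta_i+\Delta_i\eta)\le c\Big(K\zeta+\sum_i\eta_i\Big).$$
Lemma C.1 and $K\le B$ give $\sum_i\mathbb E[\eta_i^2]\le c/B$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\widehat C-C^*|\mathbb 1_{\mathcal G}\big]\le c\big(K/B+\sqrt{K/B}\big)\le c\Psi/L .$$
The selection rule of Step 3 implies that, on $\mathcal G$,
$$U\le\min\{\widehat P,C^*\}+|\widehat C-C^*|.$$
This proves (18) if $C=C^*$. It also proves (18) if $\gamma$ exceeds a small constant $\gamma_0$, chosen below, because then $C^*-C\le c_1\le c\gamma\le c\Psi/L$. In the remaining case, $C<C^*$ and $\gamma\le\gamma_0$, and it suffices to bound $\mathbb E[\widehat P\mathbb 1_{\mathcal G}]$.

**Bounding $\widehat P$.** Fix a nonrandom certificate $(j,\boldsymbol n)$ for $\boldsymbol\mu$ with
$$\sum_i\Delta_in_i<\min\{C^*,C+\gamma\}.$$
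By Lemma A.2, $n_j\le c_1$ and $\mu_j+\varepsilon-\mu_a\ge1/c_1$ for all $a\ne j$. Define
$$n_j'=n_j,\qquad n_a'=\frac{n_a}{1+12\gamma n_a}\quad(a\ne j).$$
On $\mathcal G$, Lemma A.1(b) followed by Lemma A.1(a) gives
$$G(n_j',n_a';x_j,x_a)\ge1-c(\gamma+\eta)\ge1/2,$$
provided $\gamma_0$ and $\bar\eta$ are small. Hence $(j,\lambda\boldsymbol n')$ is a certificate for $\boldsymbol x$, for some $\lambda\in[1,2]$ with $\lambda-1\le c(\gamma+\eta)$.

Take $\gamma_0\le1/(2c_1)$. Then $2n_i'\le1/\gamma$ for all $i$, so this certificate is feasible in Step 3. By (14) and $\sum_i\Delta_in_i'\le c_1$,
$$\widehat P\le\lambda\sum_i\widehat\Delta_in_i'+4\gamma\sum_iw_in_i'^2\le\sum_i\Delta_in_i'+6\gamma\sum_iw_in_i'^2+c(\gamma+\eta)+2Y .$$
The right side is nonnegative, and $\boldsymbol n'$ is not random. Lemma C.1, (10) and (15) therefore give
$$\mathbb E[\widehat P\mathbb 1_{\mathcal G}]\le\sum_i\Delta_in_i'(1+12\gamma n_i')+\frac{c\gamma}B\sum_in_i'^2+\frac{c\Psi}L .$$
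The second term is at most $cK/(\gamma B)\le c\Psi/L$. For $a\ne j$, we have $n_a'(1+12\gamma n_a')\le n_a$. The summand with $i=j$ is at most $\Delta_jn_j+c\gamma$. So the first sum is at most $C+c\gamma$. This proves (18), and hence (3). ∎

### C.2 Proof of the Sample Complexity

Step 1 makes $KB^2$ pulls, Step 2 at most $(2K+1)B^2$, and Step 4 at most $M$. Step 5 is bounded by (F2), and $L\le B^2$. Summing these gives $\tau\le\bar cKB^2$. ∎

### C.3 Proof of Correctness and the ε-PAC\* Property

Let $\boldsymbol\mu\in I^K$, and condition on Steps 1–3. All weights of the chosen plan are positive, since $G$ vanishes when $p=0$ or $q=0$. Suppose that $j$ is not ε-best, and fix an optimal arm $a$. Then $\mu_a>\mu_j+\varepsilon$, and Step 4 can return $j$ only if it deactivates $a$.

In round $t$, define
$$W_j=\lceil n_jt\rceil\,\mathrm{kl}(\bar X_j,\mu_j)\,\mathbb 1\{\bar X_j\in I,\ \bar X_j>\mu_j\},\qquad W_a=\lceil n_at\rceil\,\mathrm{kl}(\bar X_a,\mu_a)\,\mathbb 1\{\bar X_a\in I,\ \bar X_a<\mu_a\}.$$
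If either average is outside $I_\varepsilon$, the test statistic is zero. Otherwise, taking $z=\min\{\bar X_j,\mu_j\}$ and $z'=\max\{\bar X_a,\mu_a\}$ in (2) shows that it is at most $W_j+W_a$.

Regard the rewards of Step 4 as drawn in advance. Given the plan, the sample sizes are deterministic, so $W_j$ and $W_a$ are independent. By (F3), each is stochastically dominated by a standard exponential variable. Since $L_t\ge1$,
$$\mathbb P'(W_j+W_a\ge\beta_t)\le(1+\beta_t)e^{-\beta_t}\le\frac{1+3L_t}{(1+L_t)^2}\,e^{-L_t}\le\frac\delta{4t^2}.$$
Summing over $t$, Step 4 returns a wrong arm with probability at most $\delta/2$. By (F2), Step 5 adds at most $\delta/2$. Thus the algorithm is $(\varepsilon,\delta)$-PAC, with or without Steps 2 and 3.

Now omit Steps 2 and 3. Let $\boldsymbol\mu\in I_\varepsilon^K$ have a unique best arm and smallest positive gap $\Delta_{\min}$. The best arm is returned whenever $\Delta_\ell=0$ and Step 4 is not aborted. By (11) and (13), this fails with probability at most $c/(B\Delta_{\min})+c/\sqrt L$, which tends to zero as $\delta\downarrow0$. ∎

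### C.4 Proofs of Supporting Lemmas

*Proof of Lemma C.1.* We have $\zeta\le\Delta_\ell+|r-\mu_\ell|$. By (11), $\mathbb E[\zeta]\le c/B$ and $\mathbb E[\zeta^2]\le c$. The $B^2$ pulls of the leader have expected regret at most $cB$.

Fix an arm $i$, condition on $r$, and put $g=r-\mu_i$. Then $|g-\Delta_i|=\zeta$.

*Regret.* The partial sum of $r-X_{i,s}$ before the last pull of the first batch is less than $B$. Also,
$$\mathbb E\big[|X_{i,m_i}-\mu_i|\,\big|\,r\big]\le\Big(\sum_{s\le B^2}\mathbb E(X_{i,s}-\mu_i)^2\Big)^{1/2}\le B\sqrt V .$$
Wald's identity therefore gives $g\,\mathbb E[m_i\mid r]\le B+|g|+B\sqrt V$. Since $\Delta_i\le g+\zeta$ and $m_i\le B^2$,
$$\Delta_i\,\mathbb E[m_i]\le cB+B^2\,\mathbb E[\zeta]\le cB .$$
Summing over both batches and all arms proves the regret bound.

*The weights.* Let $z>\max\{1/B,2g\}$. If $w_i\ge z$, then $m_i\le B/z<B^2$, so the threshold $B$ was reached. Hence
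$$\sum_{s\le m_i}(\mu_i-X_{i,s})\ge B-m_ig\ge B/2 .$$
By (F3), $\mathbb P(w_i\ge z\mid r)\le\exp(-Bz/(8V))$. Integrating this tail gives
$$\mathbb E[w_i\mid r]\le2(\Delta_i+\zeta)+\frac{1+8V}B,\qquad\mathbb E[w_i^2\mid r]\le c(1+\zeta^2).$$
Thus $\mathbb E[w_i]\le2\Delta_i+c/B$ and $\mathbb E[w_i^2]\le c$.

*The estimates.* Given $m_i$, the estimate $x_i$ averages $m_i$ fresh $V$-sub-Gaussian rewards. Therefore
$$\mathbb E[\eta_i^2\mid m_i]\le\frac V{m_i}=\frac{Vw_i}B,\qquad\mathbb E[\eta_i^4\mid m_i]\le\frac{16V^2w_i^2}{B^2}.$$
The three remaining bounds follow by taking expectations. ∎

*Proof of Lemma C.2.* By (4), $g_a\ge g_0:=n_0D_0^2/(4V)$. Also, $\beta_t\le L+c\sqrt L+c\sqrt t$.

Let $t$ be an integer with $s:=t-L/g_a\ge A\sqrt L$, where $A\ge1$ is a large constant. Then $L\le s^2/A$ and $t\le cL+s\le cs^2/A$. So, for large $A$,
$$\beta_t\le L+\frac{g_0s}2\le tg_a\Big(1-\frac s{2t}\Big).$$
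Suppose that both $\bar X_j$ and $\bar X_a$ are within $s/(ct)$ of their means in round $t$. Since $s\le t$, they lie in $J'$ when $c$ is large. Lemma A.1(a) then shows that the test for arm $a$ passes in round $t$.

Each average uses at least $n_0t$ samples. By (F3) and $t\le c(L+s)\le cs\sqrt L$,
$$\mathbb P(t_a>t)\le4\exp\Big(-\frac{s^2}{ct}\Big)\le4\exp\Big(-\frac s{c\sqrt L}\Big).$$
Thus $\xi_a/\sqrt L$ has an exponential tail with constant parameters, and $\mathbb E[\xi_a^2]\le cL$. ∎

## D On the Characteristic Constant

*Proof of Proposition 4.2.* Let $\Gamma_j(\boldsymbol n)=\min_{a\ne j}G(n_j,n_a;\mu_j,\mu_a)$. Arm $j$ fails to be ε-best exactly when some rival exceeds it by more than $\varepsilon$. By continuity, $\Gamma_j(\boldsymbol n)$ is therefore the infimum of $\sum_in_i\,\mathrm{kl}(\mu_i,\lambda_i)$ over all $\boldsymbol\lambda\in I^K$ in which $j$ is not ε-best. Homogeneity gives
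$$C(\boldsymbol\mu)=\min_j\ \inf_{\boldsymbol n:\,\Gamma_j(\boldsymbol n)>0}\frac{\sum_i\Delta_in_i}{\Gamma_j(\boldsymbol n)},\tag{19}$$
and only ε-best arms $j$ contribute. When $D>0$, compactness of $[0,1]$ in (4) gives
$$\lim_{p\to\infty}G(p,q;x,y)=q\,\mathrm{kl}(y,x+\varepsilon),\qquad\lim_{q\to\infty}G(p,q;x,y)=p\,\mathrm{kl}(x,y-\varepsilon).\tag{20}$$
These limits are the values of (2) with $z=x$, respectively $z'=y$, held fixed.

1. The formula for $C^*$ is the one in [10]. Let arm 1 be the unique best arm. The numerator of (19) does not involve $n_1$, so we may let $n_1\to\infty$. By (20), this restricts the alternatives to those with $\lambda_1=\mu_1$. Normalize so that $\sum_{i\ge2}\Delta_in_i=1$, and put $\omega_i=\Delta_in_i$. The inner infimum in (19) becomes the reciprocal of
$$\sup_{\boldsymbol\omega}\ \inf_{\substack{\boldsymbol\lambda:\ \lambda_1=\mu_1,\\ j\text{ is not }\varepsilon\text{-best in }\boldsymbol\lambda}}\ \sum_{i\ge2}\omega_i\frac{\mathrm{kl}(\mu_i,\lambda_i)}{\Delta_i},$$
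where $\boldsymbol\omega$ ranges over probability vectors on $\{2,\dots,K\}$. This is the definition in [10, Eqs. (2)–(3)].

2. In (19), take $j$ optimal and $n_a=1/d_a$ for $a\ne j$, and let $n_j\to\infty$. Then $\Gamma_j(\boldsymbol n)\to1$ by (20), while the numerator equals $C^*(\boldsymbol\mu)$.

3. We push the two-armed example of [10, Example E.7] toward the boundary. Let $\boldsymbol\mu=(\varepsilon+2s,\varepsilon+s)$, which lies in $I_\varepsilon^2$ for small $s>0$. Taking $j=2$ and $n_1\to\infty$ gives $C(\boldsymbol\mu)\le s/\mathrm{kl}(\varepsilon+s,2s)$. Therefore
$$\frac{C^*(\boldsymbol\mu)}{C(\boldsymbol\mu)}\ge\frac{\mathrm{kl}(\varepsilon+s,2s)}{\mathrm{kl}(\varepsilon+s,2\varepsilon+2s)}.$$
As $s\downarrow0$, the numerator diverges and the denominator tends to $\mathrm{kl}(\varepsilon,2\varepsilon)<\infty$. ∎
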